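# Bounded Lipschitz Convex Regression on the Cube Needs No Sparsity: The Minimax Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax squared $L^2$ risk for estimating a convex $L$-Lipschitz function $f_0:[0,1]^p\to[0,1]$ from $n$ samples, up to a factor independent of $n$, $p$ and $L\ge1$. The noise is Gaussian with fixed variance, and the joint design density lies between two fixed positive constants. For $p\le\log n$ the risk has order $p^{-2}n^{-4/(p+4)}$. For fixed $L$ and $p\ge\log^2n$ it has order $(\log\log N/\log N)^2$, where $N=3+n/\log(ep)$. Hence, for fixed $L$, uniformly consistent estimation is possible exactly when $\log p=o(n)$, even if every variable is relevant. Under the uniform design, the high-dimensional rate is attained after a marginal screening step that keeps $O(\sqrt N)$ variables.

## 1 Setting and Notations

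Setting:

1. Write $Q=[0,1]^p$. The data are $n\ge3$ independent copies $(X^{(i)},Y^{(i)})$ of a pair with $X\in Q$ and $Y=f_0(X)+\xi$.
2. $\mathcal C_p$ is the set of convex functions $Q\to[0,1]$. For $L\ge1$, $\mathcal C_p[L]$ consists of those that are $L$-Lipschitz in the Euclidean norm.
3. The number of relevant variables is unrestricted.

Assumptions:

A1 $X$ has a density between $1/c_0$ and $c_0$ on $Q$.

A1' $X$ is uniform on $Q$.

A2 $f_0\in\mathcal C_p[L]$.

A3 $\xi\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$.

Notation: Norms $\|\cdot\|_r$ and inner products of functions refer to Lebesgue measure on $Q$, and $|x|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $\sigma$ and $c_0$. In Sections 3–5 they are absolute. We put $\omega(t)=\min(t,1-t)$ and $a(t)=t(1-t)$. The minimax risk is

$$\mathcal R=\inf_{\widehat f}\ \sup_{f_0\in\mathcal C_p[L]}\mathbb E\|\widehat f-f_0\|_2^2 .$$

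### 1.1 Main Results

Define

$$N=3+\frac n{\log(ep)},\qquad \psi=\frac{\log(eL\log N)}{\log N},\qquad 
\rho=\begin{cases}p^{-1}n^{-2/(p+4)},&p\le\log n,\\[3pt] \dfrac{\log(ep/\log n)}{\log n},&p>\log n.\end{cases}$$

**Theorem 1.1.** *(Minimax rate) Under A1–A3, for all $n\ge3$, $p\ge1$ and $L\ge1$,*

$$\mathcal R\asymp\min\{1,\rho,\psi\}^2 .$$

For fixed $L$, this gives three regimes.

| Dimension | Order of the minimax risk |
|---|---|
| $p\le\log n$ | $p^{-2}n^{-4/(p+4)}$ |
| $\log n\le p\le\log^2n$ | $\big(\log(ep/\log n)/\log n\big)^2$ |
| $p\ge\log^2n$ | $(\log\log N/\log N)^2$ |

So for fixed $L$, the risk tends to zero as $n\to\infty$ if and only if $\log p=o(n)$. Raising the dimension from $\log^2n$ to $e^{\sqrt n}$ changes it by only a constant factor.

The reason is that convexity and the two bounds already force approximate sparsity. For $\varepsilon\le1/2$, every $f\in\mathcal C_p[L]$ is within $\varepsilon$ in $L^2$ of a combination of $(L/\varepsilon)^{C/\varepsilon}$ Haar functions, each in at most $C/\varepsilon$ variables (Theorem 5.1). These variables can be found from one-dimensional marginals. Let

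$$\widehat b_{k1}=\frac1n\sum_iY^{(i)}\big(2X^{(i)}_k-1\big),\qquad \widehat b_{k2}=\frac1n\sum_iY^{(i)}\big(1-6a(X^{(i)}_k)\big),$$

$$\widehat S=\big\{k:\max(|\widehat b_{k1}|,|\widehat b_{k2}|)>N^{-1/4}\big\}.$$

**Theorem 1.2.** *(Screening without sparsity) Assume A1', A2, A3 and $\psi\le c$. With probability at least $1-1/N$:*

1. *$\widehat S$ contains only relevant variables, and $|\widehat S|\le4\sqrt N$;*
2. *$f_0$ is within $C\psi$ in $L^2$ of a function of the variables in $\widehat S$.*

*Given $L$ and $\sigma$, an estimator depending only on these variables has risk at most $C\psi^2$. It can be computed in $O(np)+nN^{C\log N}$ arithmetic operations.*

When $p\ge L\log^2n$ we have $\min(1,\psi)\lesssim\rho$, so this estimator is minimax optimal.

Two restrictions should be noted. First, the bound on $f_0$ holds on the whole cube and does not grow with the number of variables. Some such bound is necessary, since the 1-Lipschitz functions $p^{-1/2}\sum_k\pm(x_k-\frac12)$ require $n\gtrsim p$. Second, A1 bounds the joint density, so it does not cover general product designs uniformly in $p$.

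### 1.2 Earlier Work

Xu, Chen and Lafferty [20] proved that convex functions are additively faithful. They deduced consistent screening when few variables are relevant and the additive signal is strong enough. Their published result allows $\|f_0\|_\infty$ to grow with the number of relevant variables. Theorem 1.2 keeps this norm fixed, removes both the sparsity and the signal assumption, and bounds the estimation error that screening causes.

For fixed $p$, the entropy of convex functions has order $\varepsilon^{-p/2}$ [5, 9, 8], and the minimax rate $n^{-4/(p+4)}$ is known; see [10, 12]. The constants in these results depend on $p$, so they do not determine the risk when $p$ grows. Hinrichs, Novak and Woźniakowski [11] showed that deterministic sampling of $\mathcal C_p$ needs exponentially many points.

Approximation by functions of few variables goes back to Friedgut [7]. Austin [1] proved a version for $\ell_\infty$-Lipschitz functions on $Q$. The closest quantitative work is that of Feldman and Vondrák [6] on bounded maxima of nonnegative linear forms over $\{0,1\}^p$. They obtain degree $O(1/\varepsilon)$, and a sample complexity between $2^{\Omega(1/\varepsilon)}$ and $2^{O(1/\varepsilon^2)}\log p$. We use their idea of bounding second-order influences in Section 3. Examples 2 and 3 are continuous relatives of their embeddings of Boolean formulas.

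In our problem too, counting all low-order terms in the influential variables would put $1/\varepsilon^2$ in the exponent. Section 5 avoids this loss using Mansour's bound [13] and a Brascamp–Lieb interpolation. The idea of using that inequality to simplify a maximum of affine functions is due to Nadimpalli [15], in Gaussian space. Section 4 uses Bregman–Moreau envelopes [2] and an interpolation modeled on the proximal average [3], for which we prove dimension-free estimates.

### 1.3 Reformulation

Let $H(\varepsilon,\mathcal F)$ be the logarithm of the least number of closed $L^2$ balls of radius $\varepsilon$ covering $\mathcal F$. By Lemma 7.1,

$$\mathcal R\lesssim\varepsilon^2+H(\varepsilon,\mathcal C_p[L])/n\qquad\text{for all }\varepsilon>0.\tag{1.1}$$

Sections 3, 4 and 5 each supply one entropy bound.

Call $f$ *smooth* if it is $C^\infty$ near $Q$. Let $Z$ have a smooth density compactly supported in the interior $Q^\circ$. Then $x\mapsto\mathbb Ef((1-\delta)x+\delta Z)$ is smooth, and it inherits convexity, range bounds and Lipschitz bounds from $f$. It converges to $f$ in $L^2$ as $\delta\to0$. We may therefore assume smoothness when proving estimates that survive $L^2$ limits.

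For $f\in\mathcal C_p$ and $0<\kappa\le1$,

$$f(y)\le f(x)+\kappa\qquad\text{whenever }|y_k-x_k|\le\kappa\,\omega(x_k)\text{ for all }k,\tag{1.2}$$

because then $y=(1-\kappa)x+\kappa z$ for some $z\in Q$. For smooth $f$, letting $\kappa\to0$ gives

$$\sum_k\omega(x_k)\,|\partial_kf(x)|\le1.\tag{1.3}$$

## 2 Convex Functions Which Are Hard to Estimate

We first prove the lower bound in Theorem 1.1. The following form of Assouad's argument allows overlapping perturbations.

**Lemma 2.1.** *Let $g_1,\dots,g_J:Q\to[0,\delta]$, and put $g_A=\max_{j\in A}g_j$ and $g_\emptyset=0$. Suppose that some function $f_*$ satisfies $f_*+g_A\in\mathcal C_p[L]$ for all $A$. Suppose also that*

$$\operatorname{vol}\{g_j>0\}\le v\ \text{ for all }j,\qquad\int\max_jg_j\ge\delta/2,\qquad nv\delta^2\le1.$$

*Then $\mathcal R\gtrsim\delta^2/\log^2(8Jv)$.*

*Proof.* The hypotheses imply $Jv\ge1/2$. Let $\Gamma(A)=\sum_{j\in A}\int(g_A-g_{A\setminus j})$, and let $\Gamma^*$ be its maximum over $A$.

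Any set of size $i$ has an element whose deletion lowers $\int g_A$ by at most $\Gamma^*/i$. Starting from the full set, delete such elements until at most $1/(4v)$ remain. At that point $\int g_A\le\delta/4$. Hence

$$\delta/4\le\Gamma^*\big(1+\log(4Jv)\big).$$

Fix $A$ attaining $\Gamma^*$. The sets $\Omega_j=\{g_A>g_{A\setminus j}\}$, $j\in A$, are disjoint. For $B\subset A\setminus j$ we have $g_{B\cup j}-g_B\ge g_A-g_{A\setminus j}$ on $\Omega_j$. The laws of the sample under $f_*+g_B$ and $f_*+g_{B\cup j}$ have Kullback–Leibler divergence at most $c_0/(2\sigma^2)$.

Draw $B$ uniformly from the subsets of $A$. By Lemma 7.2(a), any estimator has expected $L^1$ error at least $c\int(g_A-g_{A\setminus j})$ on $\Omega_j$. Summing over $j$ gives expected $L^1$ error at least $c\Gamma^*$, and Cauchy–Schwarz finishes the proof. □

**Example 1: caps on a paraboloid.** Let $0<\delta\le1$ and $r^2=p\delta$. Take a maximal $r/2$-separated set $z_1,\dots,z_J$ in $Q$, and put

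$$f_*(x)=\frac{|x|^2}{4p},\qquad g_j(x)=\frac{(r^2-|x-z_j|^2)_+}{4p}.$$

Each $f_*+g_A$ is the maximum of $f_*$ and some affine functions, and lies in $\mathcal C_p[1]$. The $g_j$ have height $\delta/4$, and $\max_jg_j\ge3\delta/16$ everywhere.

Let $v\le(C\delta)^{p/2}$ be the volume of a ball of radius $r$. The balls of radius $r/4$ around the $z_j$ have disjoint interiors and lie in a ball of radius $\sqrt p$, so $Jv\le C^p$. With $\delta=cn^{-2/(p+4)}$, Lemma 2.1 gives

$$\mathcal R\gtrsim p^{-2}n^{-4/(p+4)}.$$

This settles the case $p\le\log n$. For larger $p$, the same construction on $\lfloor\log n\rfloor$ coordinates gives

$$\mathcal R\gtrsim1/\log^2n.\tag{2.1}$$

**Example 2: one variable from each block.** Let $p>\log n$ and $\Lambda=\min(p/\log n,\ L\log n)$. We claim that

$$\mathcal R\gtrsim\min\{1,\ \log(e\Lambda)/\log n\}^2.\tag{2.2}$$

By (2.1) we may assume that $\Lambda$ is large. Put $K=\lfloor\Lambda^{1/4}\rfloor\ge(2e)^2$ and $d=\lceil2\log n/\log K\rceil$. Then $Kd\le p$. Also $d\ge\log n/\sqrt\Lambda$, which gives $K\le\sqrt{Ld}$.

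Arrange $Kd$ coordinates in $d$ blocks of size $K$. For $j\in\{1,\dots,K\}^d$, put

$$g_j(x)=\Big(1-\frac K{2d}\sum_{b=1}^dx_{b,j_b}\Big)_+\in\mathcal C_p[L].$$

The minimum of a block has mean $1/(K+1)$, so $\int\max_jg_j\ge1/2$. The support of $g_j$ has volume at most $(2d/K)^d/d!\le v:=(2e/K)^d\le1/n$. Since $Jv=(2e)^d$, Lemma 2.1 with $f_*=0$ gives $\mathcal R\gtrsim d^{-2}$, which is (2.2).

For $p\le n^3$ we have $\log N\asymp\log n$. So (2.2) settles the range $\log n<p\le n^3$.

**Example 3: hidden blocks.** Let $p>n^3$. By (2.1) we may assume that $n$ is large. Put

$$M=\lceil N\rceil,\qquad \Lambda=eL\log M,\qquad d=\lceil4\log M/\log\Lambda\rceil .$$

Form $P=\lfloor p/d\rfloor$ disjoint blocks of $d$ coordinates, and let $\Sigma_j(x)$ be the sum over block $j$. Choose $t$ so that $\operatorname{vol}\{\Sigma_j\le t\}=1/M$. For a set $A$ of $M$ blocks, put

$$f_A=\tfrac13\max_{j\in A}\,(1-\Sigma_j/t)_+ .$$

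From $t^d/d!\ge1/M$ we get $t\ge dM^{-1/d}/e$. Moreover $M^{1/d}\le\Lambda^{1/4}$ and $d\ge4\sqrt\Lambda/(eL)$. The Lipschitz constant is therefore at most $\sqrt d/(3t)\le e\sqrt{eL}/6\le L$.

By scaling, $\operatorname{vol}\{\Sigma_j\le(1-\frac1{2d})t\}\ge(1-\frac1{2d})^d/M\ge1/(2M)$. Suppose that $|A\setminus A'|\ge M/4$. Consider the set where some block of $A\setminus A'$ has sum at most $(1-\frac1{2d})t$ and every block of $A'$ has sum above $t$. Its volume is at least $(1-e^{-1/8})/4$. On it, $f_A\ge1/(6d)$ and $f_{A'}=0$. Thus $\|f_A-f_{A'}\|_2\ge c/d$.

Since $dM\le Cn$, we have $P/M\ge\sqrt p\ge4$. Lemma 7.2(c) supplies $\exp(cM\log p)\ge e^{c'n}$ sets that are pairwise separated in this way. Multiply the functions by a small constant $\gamma$. All pairwise divergences are then at most $nc_0\gamma^2/(2\sigma^2)$, and Lemma 7.2(b) gives $\mathcal R\gtrsim d^{-2}\asymp\min(1,\psi)^2$.

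This completes the lower bound in Theorem 1.1.

## 3 Bounded Convex Functions Have Low Interaction Order

For a dyadic interval $I\subset[0,1]$, let $h_I$ be its $L^2$-normalized Haar function. The products $h(x)=\prod_{k\in S(h)}h_{I_k}(x_k)$, with $S(h)\subset\{1,\dots,p\}$, form an orthonormal basis of $L^2(Q)$.

The *Whitney intervals* are $[2^{-j-1},2^{-j}]$ for $j\ge1$, together with their reflections about $1/2$. On such an interval $W$ we have $|W|\le\omega\le2|W|$. Let $\mathcal P_0=\{[0,1]\}$. For $\ell\ge1$, let $\mathcal P_\ell$ divide each Whitney interval into $2^{\ell-1}$ equal cells. Define

$$r(I)=\#\{\ell\ge0: I\text{ lies in a cell of }\mathcal P_\ell\},\qquad r(h)=\sum_{k\in S(h)}r(I_k)\ \ge|S(h)|.$$

Let $D_{k,\ell}f$ be $f$ minus its average in $x_k$ over the cell of $\mathcal P_\ell$ that contains $x_k$.

**Theorem 3.1.** *Every $f\in\mathcal C_p$ satisfies*

$$\sum_k\|D_{k,0}f\|_1\le2,\qquad\sum_hr(h)^2\langle f,h\rangle^2\le80 .$$

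*Proof.* Assume that $f$ is smooth. Fix $\ell$, and write $D_k=D_{k,\ell}$ and $\gamma=2^{1-\ell}$.

**Step 1.** For a $C^1$ function $u$ on a cell $I=[s_0,s_1]$ of $\mathcal P_\ell$,

$$\frac1{|I|}\iint_{I^2}|u(s)-u(t)|\,ds\,dt\le\int_I\frac{2(t-s_0)(s_1-t)}{|I|}|u'(t)|\,dt\le\gamma\int_I\omega|u'| .$$

Apply this in coordinate $k$ to $u$ and to $u|u|$, and use $(s-t)^2\le2\big|s|s|-t|t|\big|$. We obtain

$$\|D_ku\|_1\le\gamma\int\omega(x_k)|\partial_ku|,\qquad\|D_ku\|_2^2\le2\gamma\int|u|\,\omega(x_k)|\partial_ku|.\tag{3.1}$$

**Step 2.** Let $u_k=D_kf$. By (1.3) and (3.1), $\sum_k\|u_k\|_1\le\gamma$. For $\ell=0$ this is the first claim.

The range of $f$ and (1.3) also give $\|u_k\|_\infty\le\gamma$ and $\sum_{j\ne k}\omega(x_j)|\partial_ju_k|\le2$. By (3.1), $\sum_{j\ne k}\|D_ju_k\|_2^2\le4\gamma\|u_k\|_1$. The $D_k$ are commuting orthogonal projections, so

$$\Big\|\sum_kD_kf\Big\|_2^2=\sum_k\|u_k\|_2^2+\sum_k\sum_{j\ne k}\|D_ju_k\|_2^2\le5\gamma^2 .$$

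**Step 3.** We have $D_{k,\ell}h=h$ if $k\in S(h)$ and $I_k$ lies in a cell of $\mathcal P_\ell$, and $D_{k,\ell}h=0$ otherwise. So $\sum_{\ell,k}D_{k,\ell}$ multiplies $h$ by $r(h)$. By Step 2 and the triangle inequality, its value at $f$ has norm at most $\sqrt5\sum_{\ell\geq0}2^{1-\ell}=\sqrt{80}$. □

**Corollary 3.1.** *For integers $1\le m\le p$, we have $H(11/m,\mathcal C_p)\le(Cp/m)^{5m}$.*

*Proof.* The terms with $r(h)>m$ have total norm at most $9/m$. We show that most of the other terms are supported in a small set.

A dyadic interval either touches $\{0,1\}$ or lies in a Whitney interval. In both cases $|I|\ge2^{-r(I)}\omega(t)$ for $t\in I$. Put

$$B=\sum_{j\le m}\binom pj\le(ep/m)^m,\qquad Z(x)=\sum_{|S|\le m}\prod_{k\in S}\omega(x_k)^{-1/2},$$

so that $\int Z\le3^mB$. Let $v(h)$ be the volume of the support of $h$. If $r(h)\le m$, then $Z\ge(2^mv(h))^{-1/2}$ on that support.

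Set $v_0=2^{-m}(m^23^mB)^{-2}$. Every $h$ with $r(h)\le m$ and $v(h)<v_0$ is supported in $\{Z>m^23^mB\}$, a set of volume at most $m^{-2}$. By Bessel's inequality these terms have total norm at most $1/m$.

Since $\sum_I|I|^2=2$, at most $2^mBv_0^{-2}\le(Cp/m)^{5m}$ basis functions remain. Cover the unit ball of their span to accuracy $1/m$, and absorb the factor $\log(3m)$ into $C^{5m}$. □

## 4 Convex Functions Have Smooth Envelopes

The factor $p^{-2}$ in the risk comes from the factor $p$ in the next bound.

**Theorem 4.1.** *For all $p\ge1$ and $0<\varepsilon\le1/p$,*

$$H(C\varepsilon,\mathcal C_p)\le\Big(\frac C{p\varepsilon}\Big)^{p/2}.$$

The proof maps convex functions nonlinearly into a Sobolev ellipsoid, in such a way that the inverse map is Lipschitz.

Let $\mathcal K$ be the set of smooth $f\in\mathcal C_p$ with $\sum_k|\partial_kf|\le1$. Put

$$\phi(t)=t\log t+(1-t)\log(1-t),\qquad \Phi(x)=\sum_k\phi(x_k),$$

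so that $\phi''=1/a$. For $f\in\mathcal K$ and $y\in Q^\circ$, define

$$U_f(y)=\min_{x\in Q}\big\{f(x)+\Phi(x)-\Phi(y)-\nabla\Phi(y)^{\mathsf T}(x-y)\big\}\in[0,1].$$

Let $P_\alpha$, $\alpha\in\{0,1,\dots\}^p$, be the orthonormal tensor Legendre polynomials on $Q$. They satisfy

$$\sum_k\partial_k\big(a(y_k)\partial_kP_\alpha\big)=-\lambda_\alpha P_\alpha,\qquad\lambda_\alpha=\sum_k\alpha_k(\alpha_k+1).$$

**Proposition 4.1.** *For all $f,g\in\mathcal K$,*

$$\|f-g\|_2\le e\,\|U_f-U_g\|_2,\qquad\sum_\alpha\lambda_\alpha^2\langle U_f,P_\alpha\rangle^2\le6 .$$

*Proof.* **Step 1: the Jacobian.** Let $G_f(\theta)=\max_{x\in Q}\{\theta^{\mathsf T}x-\Phi(x)-f(x)\}$, and let $\Phi^*$ be the same expression with $f=0$. For $\theta=\nabla\Phi(y)$ we have $U_f(y)=\Phi^*(\theta)-G_f(\theta)$.

The maximizer $x=x_f(y)=\nabla G_f(\theta)$ is interior, because $\phi'$ is infinite at the endpoints. It is the unique solution of

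$$\nabla\Phi(x)+\nabla f(x)=\nabla\Phi(y),$$

and it is smooth in $y$. Since $|(\log a)'|\le\phi''$, every $t$ between $x_k$ and $y_k$ satisfies

$$a(t)\le e^{|\partial_kf(x)|}\,a(y_k).\tag{4.1}$$

Write $A_y=\operatorname{diag}(a(y_k))$. Differentiating the equation for $x$ shows that

$$M_f:=A_y^{-1/2}(Dx_f)A_y^{1/2}=A_y^{-1/2}\big(A_x^{-1}+\nabla^2f(x)\big)^{-1}A_y^{-1/2}.$$

Convexity of $f$ and (4.1) give

$$0\prec M_f\preceq I+E_f,\qquad E_f=\operatorname{diag}\big(e^{|\partial_kf(x)|}-1\big),\qquad\operatorname{tr}E_f\le e-1<2.\tag{4.2}$$

**Step 2: the inverse is Lipschitz.** For $s\in[0,1]$, let $G_s=(1-s)G_f+sG_g$. This function has positive definite Hessian, and its gradient lies in $Q^\circ$. Since $G_s\ge\Phi^*-1$, for each $x\in Q^\circ$ we have $\theta^{\mathsf T}x-G_s(\theta)\to-\infty$ as $|\theta|\to\infty$. So $\nabla G_s$ maps $\mathbb R^p$ diffeomorphically onto $Q^\circ$.

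Consequently $x_s=(1-s)x_f+sx_g$ is a diffeomorphism of $Q^\circ$. By (4.2),

$$0<\det Dx_s=\det\big((1-s)M_f+sM_g\big)\le e^2 .$$

On $Q^\circ$, the convex conjugate $G_s^*$ runs from $\Phi+f$ to $\Phi+g$. Differentiating it in $s$ at its maximizer gives $\partial_sG_s^*=(U_g-U_f)\circ x_s^{-1}$. Thus

$$g-f=\int_0^1(U_g-U_f)\circ x_s^{-1}\,ds .$$

By a change of variables, each integrand has norm at most $e\|U_g-U_f\|_2$.

**Step 3: the Sobolev bound.** Let $z(y)=y-x_f(y)$. Step 2 with $g=0$ shows that $y\mapsto y-tz(y)$ is a diffeomorphism of $Q^\circ$ for $t\in[0,1]$. Hence

$$\int\det(I-tB)\,dy=1\quad(0\le t\le1),$$

where the symmetric matrix $B=I-M_f$ is similar to $Dz$. The eigenvalues of $B$ lie in $[-2,1]$, so the integrand is a polynomial in $t$ with bounded coefficients. Comparing the coefficients of $t$ and $t^2$ gives

$$\int\operatorname{tr}B=0,\qquad\int(\operatorname{tr}B)^2=\int\operatorname{tr}(B^2).$$

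Split $B=B_+-B_-$ into its positive and negative parts. By (4.2), $B_+\preceq I$ and $\operatorname{tr}B_-\le2$. So

$$\operatorname{tr}(B^2)\le\operatorname{tr}B_++4\le\operatorname{tr}B+6 .$$

It follows that $\|\operatorname{div}z\|_2^2\le6$.

Finally, $z_k=a(y_k)\partial_kU_f$. By (4.1), $|z_k|\le e\,a(y_k)$, and $\partial_kz_k=B_{kk}$ is bounded. We may therefore integrate by parts twice without boundary terms, which gives $\langle\operatorname{div}z,P_\alpha\rangle=-\lambda_\alpha\langle U_f,P_\alpha\rangle$. Parseval's identity finishes the proof. □

*Proof of Theorem 4.1.* **Step 1: the class $\mathcal K$.** Put $J=\lceil\log_2(1/\varepsilon)\rceil$, so that $2^J\ge p$. Group the indices into blocks $\{\alpha:2^j\le1+\lambda_\alpha<2^{j+1}\}$, $j\ge0$. By Proposition 4.1, block $j$ of $U_f$ has norm at most $4\cdot2^{-j}$, and the blocks beyond $J$ have total norm at most $2\varepsilon$.

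Let $d_j$ be the size of block $j\le J$. The unit cubes $\alpha+[0,1]^p$ of this block lie in a ball of radius $2^{(j+1)/2}+\sqrt p$. Therefore

$$d_j\le\big(C\max(1,2^j/p)\big)^{p/2}\le\sqrt p\;2^{(j-J)/2}\,(C2^J/p)^{p/2}.$$

The second inequality holds because the maximum is at most both $2^J/p$ and $2^j$.

Cover block $j$ to accuracy $2^{j-2J}$. This covers $\{U_f:f\in\mathcal K\}$ to accuracy $4\varepsilon$, with log-cardinality at most

$$C\sum_{j\le J}(1+J-j)\,d_j\le\big(C/(p\varepsilon)\big)^{p/2}.$$

For each ball that contains an envelope, choose one corresponding $f$. By Proposition 4.1 these functions form a $22\varepsilon$-net of $\mathcal K$. By monotonicity, for every $\delta>0$,

$$H(22\delta,\mathcal K)\le C^p\big(1+(p\delta)^{-p/2}\big).\tag{4.3}$$

**Step 2: the boundary.** Partition $Q^\circ$ into products $W$ of Whitney intervals, with volumes $v_W$. By (1.3), a smooth $f\in\mathcal C_p$ restricted to $W$ and rescaled to $Q$ belongs to $\mathcal K$. For $\beta>0$,

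$$\sum_Wv_W^\beta=\zeta(\beta)^p,\qquad\zeta(\beta)=2\sum_{j\ge2}2^{-j\beta},\qquad\zeta(1)=1 .$$

Approximate $f$ by zero on the boxes with $v_W<v_0:=\varepsilon^4\zeta(1/2)^{-2p}$. Their total volume is at most $v_0^{1/2}\zeta(1/2)^p=\varepsilon^2$. The number of other boxes is at most $v_0^{-1/8}\zeta(1/8)^p\le C^p\varepsilon^{-1/2}$.

On each of the other boxes, apply (4.3) with $\delta=\varepsilon v_W^{-1/(4p)}$. The total squared error is at most

$$\varepsilon^2+22^2\varepsilon^2\zeta\big(1-\tfrac1{2p}\big)^p\le C\varepsilon^2 .$$

The total log-cardinality is at most

$$C^p\varepsilon^{-1/2}+C^p(p\varepsilon)^{-p/2}\zeta(1/8)^p\le\big(C/(p\varepsilon)\big)^{p/2}.\qquad\square$$

## 5 Bounded Lipschitz Convex Functions Are Nearly Sparse

Fix an integer $m\ge2$, and let $q$ be the power of two in $[Lm^2,2Lm^2)$. Let $\mathcal D$ be the set of tensor Haar functions with $|S(h)|\le m$ and all $|I_k|>1/q$. Then $|\mathcal D|\le(pq)^m$, and $\|h\|_\infty\le q^{m/2}$ for $h\in\mathcal D$.

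**Theorem 5.1.** *There is an absolute constant $C_1$ with the following property. Put $\tau=(Lm)^{-C_1m}$ and $\mathcal D(f)=\{h\in\mathcal D:|\langle f,h\rangle|>\tau\}$. Every $f\in\mathcal C_p[L]$ satisfies $|\mathcal D(f)|\le\tau^{-2}$ and*

$$\Big\|f-\sum_{h\in\mathcal D(f)}\langle f,h\rangle h\Big\|_2\le\frac{15}m .$$

*Consequently $H(16/m,\mathcal C_p[L])\le(Lm)^{Cm}\log(ep)$.*

We first delete the small slope coordinates from the supporting planes of $f$, and adjust the intercepts to compensate.

**Lemma 5.1.** *For $f\in\mathcal C_p[L]$ there is $g:Q\to[0,1]$ with $\|f-g\|_2\le4/m$ that is a maximum of finitely many functions, each depending on at most $w=L^2m^6$ coordinates.*

*Proof.* **Step 1: add curvature to the measure.** Let $\nu$ be the product measure on $Q$ with density proportional to $e^{-\Phi/m}$. Its marginal density lies between $2^{-1/m}$ and $2^{1/m}$. The marginal quantile function $T$ therefore satisfies

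$$|T(t)-t|\le m^{-1}\min\{\omega(t),\omega(T(t))\}.$$

Applied coordinatewise, $T$ carries the uniform law to $\nu$. By (1.2), $\|f\circ T-f\|_\infty\le1/m$. So it suffices to find a function of the required form within $3/m$ of $f$ in $L^2(\nu)$, and to compose it with $T$.

**Step 2: interpolate.** Let $0<\delta\le1$. Choose affine functions $\ell_1,\dots,\ell_J$, consisting of zero and of supporting planes at interior points, whose maximum is uniformly within $\delta$ of $f$. Their slopes $v_j$ satisfy $|v_j|\le L$.

With $b_j=\max_Q\ell_j\le1$, we have

$$b_j-\ell_j(x)=\sum_k|v_{jk}|\,e_{jk}(x),\qquad e_{jk}(x)\in\{x_k,\,1-x_k\}.$$

Split this sum as $A_j+B_j$, where $B_j$ collects the terms with $|v_{jk}|\le m^{-3}$. Both parts are affine and nonnegative, and $A_j$ involves at most $w$ coordinates.

Put $\beta=\log(J+1)/\delta$. For $s\in[0,1]$ define

$$\ell_{j,s}=b_j(s)-A_j-sB_j,\qquad F_s=\frac1\beta\log\sum_je^{\beta\ell_{j,s}},\qquad\pi_j=e^{\beta(\ell_{j,s}-F_s)},$$

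where the intercepts solve

$$b_j'(s)=\frac{\mathbb E_\nu[\pi_jB_j]}{\mathbb E_\nu[\pi_j]},\qquad b_j(1)=b_j .$$

The right side is smooth in $s$ and the intercepts, bounded, and nonnegative. So the solution exists on $[0,1]$, and $b_j(s)\le1$. Moreover

$$\partial_sF_s=\sum_j\pi_j\,(b_j'-B_j)$$

has $\nu$-mean zero. Hence $\mathbb E_\nu F_s=\mathbb E_\nu F_1\ge0$.

**Step 3: bound the speed.** Let $\nu_j$ be the probability measure proportional to $\pi_j\nu$. Since $F_s$ is convex and $\ell_{j,s}$ is affine, the negative log-density of $\nu_j$ has Hessian at least $m^{-1}\operatorname{diag}(1/a(x_k))$. Lemma 7.3(b) and the bound $a(x_k)\le e_{jk}(x)$ give

$$\operatorname{Var}_{\nu_j}B_j\le m\,\mathbb E_{\nu_j}\sum_{k:\,|v_{jk}|\le m^{-3}}v_{jk}^2\,a(x_k)\le m^{-2}\,\mathbb E_{\nu_j}B_j .$$

Since $\sum_j\pi_j=1$ and $b_j'=\mathbb E_{\nu_j}B_j$, Jensen's inequality yields

$$\mathbb E_\nu(\partial_sF_s)^2\le\sum_j\mathbb E_\nu[\pi_j]\operatorname{Var}_{\nu_j}B_j\le m^{-2}\,\mathbb E_\nu\sum_j\pi_jB_j .$$

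On the other hand,

$$F_s=\sum_j\pi_j\ell_{j,s}-\beta^{-1}\sum_j\pi_j\log\pi_j\le1-s\sum_j\pi_jB_j+\delta .$$

As $\mathbb E_\nu F_s\ge0$, we conclude that $\mathbb E_\nu(\partial_sF_s)^2\le2/(m^2s)$. Integrating the square root gives $\|F_1-F_0\|_{L^2(\nu)}\le2\sqrt2/m$.

Each $F_s$ is within $\delta$ of $\max_j\ell_{j,s}$. For small $\delta$, the function $\max(0,\max_j\ell_{j,0})$ is thus within $3/m$ of $f$ in $L^2(\nu)$, and it has the required form. □

**Lemma 5.2.** *The function $g$ of Lemma 5.1 satisfies $\sum_{h\in\mathcal D}|\langle g,h\rangle|\le(Lm)^{Cm}$.*

*Proof.* Let

$$g_S=\prod_{k\in S}D_{k,0}\prod_{k\notin S}(I-D_{k,0})\,g .$$

This is the projection of $g$ onto the Haar functions with $S(h)=S$.

Draw $y,z\in Q$ and $b\in\{-1,1\}^p$ independently and uniformly. Set $x^b_k=y_k$ if $b_k=1$, and $x^b_k=z_k$ otherwise. Averaging one coordinate at a time gives

$$g_S(y)=2^{|S|}\,\mathbb E\Big[g(x^b)\prod_{k\in S}b_k\ \Big|\ y_S\Big].$$

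For fixed $y,z,t$, the Boolean function $F_{y,z,t}(b)=\mathbf 1\{g(x^b)>t\}$ is a disjunction of functions of at most $w$ bits. Since $g=\int_0^1\mathbf 1\{g>t\}\,dt$, Lemma 7.4 gives

$$\sum_{|S|\le m}\|g_S\|_1\le2^m\int_0^1\mathbb E\sum_{|S|\le m}|\widehat F_{y,z,t}(S)|\,dt\le(Cw)^m .$$

At most $q^m$ members of $\mathcal D$ have $S(h)=S$, and each satisfies $|\langle g,h\rangle|\le q^{m/2}\|g_S\|_1$. Both $w$ and $q$ are polynomial in $Lm\ge2$, so the claim follows. □

*Proof of Theorem 5.1.* We bound three groups of coefficients.

First, by Theorem 3.1, the terms with $|S(h)|>m$ have squared norm at most $80/m^2$.

Second, let $f^{(k)}$ be the part of $f$ with $k\in S(h)$ and $|I_k|\le1/q$. It equals $f$ minus its average in $x_k$ over a grid interval of length $1/q$. So $\|f^{(k)}\|_\infty\le L/q$ and $\|f^{(k)}\|_1\le2\|D_{k,0}f\|_1$. By Theorem 3.1, $\sum_k\|f^{(k)}\|_2^2\le4L/q\le4/m^2$. Hence the part of $f$ outside $\mathcal D$ has norm at most $10/m$.

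Third, let $u$ be the part of $f$ on $\mathcal D\setminus\mathcal D(f)$. By the two lemmas,

$$\|u\|_2^2=\langle u,f-g\rangle+\langle u,g\rangle\le\frac4m\|u\|_2+\tau(Lm)^{Cm}.$$

For large $C_1$ the last term is at most $m^{-2}$, and then $\|u\|_2\le5/m$. This proves the approximation.

Parseval's identity gives $|\mathcal D(f)|\le\tau^{-2}$. For the entropy bound, choose at most $\tau^{-2}$ members of $\mathcal D$, and cover the unit ball of their span to accuracy $1/m$. □

## 6 Probabilistic Bounds

### 6.1 Controlling the Risk

*Proof of the upper bound in Theorem 1.1.* The zero estimator gives $\mathcal R\le1$. We apply (1.1) in three ways. Whenever the integer $m$ below is too small to be admissible, the target is bounded below by a constant, and $\mathcal R\le1$ suffices.

**The bound $\psi^2$.** Take $m=\lfloor c_1/\psi\rfloor$ with $c_1$ small, and suppose that $m\ge2$. Then

$$m\le\log N,\qquad(Lm)^m\le N^{c_1},\qquad\log N\ge2/c_1.\tag{6.1}$$

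Theorem 5.1 gives $H(16/m,\mathcal C_p[L])\le\sqrt N\log(ep)$. So $\mathcal R\lesssim\psi^2+N^{-1/2}\lesssim\psi^2$.

**The bound $\rho^2$ for $p>\log n$.** Put $K=p/\log n$ and $m=\lfloor c/\rho\rfloor\le p$, and suppose that $m\ge1$. For small $c$,

$$5m\log\frac{Cp}m\le\frac{5c\log n}{\log(eK)}\,\log\frac{2CK\log(eK)}c\le\frac12\log n .$$

Corollary 3.1 gives $\mathcal R\lesssim\rho^2+n^{-1/2}\lesssim\rho^2$.

**The bound $\rho^2$ for $p\le\log n$.** Let $\delta=4Cn^{-2/(p+4)}$, with $C$ from Theorem 4.1. If $\delta\le1$, apply that theorem with $\varepsilon=\delta/p$ to get

$$\mathcal R\lesssim\rho^2+2^{-p}n^{-4/(p+4)}\lesssim\rho^2 .$$

If $\delta>1$, then $\rho\gtrsim1/p$. Corollary 3.1 with $m=\lfloor cp\rfloor$ gives entropy at most $e^{p/2}\le\sqrt n$. So $\mathcal R\lesssim p^{-2}+n^{-1/2}\lesssim\rho^2$. □

### 6.2 Controlling False Positives and False Negatives

Let $b_{k1}=\langle f,2x_k-1\rangle$ and $b_{k2}=\langle f,1-6a(x_k)\rangle$. We need a quantitative form of additive faithfulness whose constant does not depend on $p$.

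**Lemma 6.1.** *For $f\in\mathcal C_p[L]$, we have $\|D_{k,0}f\|_2^2\le C\big(|b_{k1}|+\sqrt{L|b_{k2}|}\big)$.*

*Proof.* Assume that $f$ is smooth. Let $u_t$ be its slice at $x_k=t$, and let $\mathbb E$ average over the other coordinates. Put

$$\Delta=\frac{u_0+u_1}2-u_{1/2}=\frac12\int_0^1\omega(t)\,\partial_t^2u_t\,dt\in[0,1].$$

Integration by parts gives $b_{k2}=\frac12\mathbb E\int a(t)^2\partial_t^2u_t\,dt$. Also $\int\partial_t^2u_t\,dt\le2L$ and $\omega\le2a$. By Cauchy–Schwarz, $\mathbb E\Delta\le2\sqrt{Lb_{k2}}$.

Let $Z_t=\mathbb Ee^{-u_t}$ and $\mu_t=e^{-u_t}/Z_t\in[1/e,e]$. Lemma 7.3(a) gives

$$\sqrt{Z_0Z_1}\le Z_{1/2}\le\mathbb Ee^{-(u_0+u_1)/2}+\mathbb E\Delta .$$

Hence $\mathbb E(\sqrt{\mu_0}-\sqrt{\mu_1})^2\le2e\,\mathbb E\Delta$, and so

$$\operatorname{Var}(u_1-u_0)\le\mathbb E(\log \mu_0-\log \mu_1)^2\le C\,\mathbb E\Delta .$$

By convexity, $u_t$ differs from $u_0+t(u_1-u_0)$ by at most $2\Delta$. This gives $|\mathbb E(u_1-u_0)|\le6|b_{k1}|+12\,\mathbb E\Delta$. Using also $|u_1-u_0|\le1$, we obtain

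$$\|D_{k,0}f\|_2^2\le2\,\mathbb E(u_1-u_0)^2+8\,\mathbb E\Delta^2\le C\big(|b_{k1}|+\mathbb E\Delta\big).\qquad\square$$

*Proof of Theorem 1.2.* Take $m=\lfloor c_1/\psi\rfloor\ge2$, with $\mathcal D,q,\tau$ as in Section 5, and put $\lambda=N^{-1/4}$. By (6.1), for small $c_1$ each of $\tau^{-1}$, $L$ and $q^m$ is at most $N^{1/100}$, and $N$ exceeds any prescribed constant.

**Step 1: concentration.** For $h\in\mathcal D$, let $\widehat\theta_h=n^{-1}\sum_iY^{(i)}h(X^{(i)})$. Each $\widehat\theta_h$, $\widehat b_{k1}$ and $\widehat b_{k2}$ is an average of independent subgaussian variables of scale $Cq^{m/2}$. It deviates from its mean by more than $\lambda/2$ with probability at most

$$2\exp(-cn\lambda^2q^{-m})\le2\exp\big(-cN^{2/5}\log(ep)\big).$$

There are at most $\exp(C\log N\log(ep))$ such statistics. So with probability at least $1-1/N$, all deviations are at most $\lambda/2$. We work on this event.

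**Step 2: false positives.** If $k\in\widehat S$, then $\max(|b_{k1}|,|b_{k2}|)>\lambda/2$, so $f_0$ depends on $x_k$. The $2p$ test functions are orthogonal and have norm at most one. Bessel's inequality gives $|\widehat S|\le4\lambda^{-2}=4\sqrt N$.

**Step 3: false negatives.** If $h\in\mathcal D(f_0)$ and $k\in S(h)$, then $\|D_{k,0}f_0\|_2\ge\tau$. Lemma 6.1 gives

$$\max(|b_{k1}|,|b_{k2}|)\ge c\tau^4/L>2\lambda,$$

so $k\in\widehat S$. The approximation in Theorem 5.1 therefore uses only variables in $\widehat S$.

**Step 4: estimation.** Sum $\widehat\theta_hh$ over those $h\in\mathcal D$ with $S(h)\subset\widehat S$ and $|\widehat\theta_h|>\tau/2$, and clip the result to $[0,1]$. If $|\widehat S|>4\sqrt N$, output zero instead.

On our event, the retained set contains $\mathcal D(f_0)$ and has at most $16\tau^{-2}$ members. The squared error is at most $(15/m)^2+16\tau^{-2}\lambda^2\lesssim\psi^2$. The complementary event adds at most $1/N$ to the risk.

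Screening takes $O(np)$ operations, and the second stage computes at most $(4q\sqrt N)^m\le N^{C\log N}$ coefficients. □

## 7 Supporting Technical Results

We have used two volume bounds throughout. A ball of radius $t\sqrt p$ in $\mathbb R^p$ has volume at most $(Ct)^p$. For $\delta\le r$, a ball of radius $r$ in $\mathbb R^d$ has a $\delta$-net of size at most $(3r/\delta)^d$.

### 7.1 Estimation and Testing

The first lemma is standard.

**Lemma 7.1.** *Under A1–A3, inequality (1.1) holds.*

*Proof.* Take a minimal $\varepsilon$-net $\mathcal G$, clipped to $[0,1]$, and let $\widehat g$ minimize the residual sum of squares over it. Write $\|\cdot\|_X$ for the $L^2$ norm under the design. Put

$$t=\frac1{1+4\sigma^2},\qquad Z_g=\sum_i\Big[\big(Y^{(i)}-g(X^{(i)})\big)^2-\big(Y^{(i)}-f_0(X^{(i)})\big)^2\Big].$$

Integrating out the noise and using $|g-f_0|\le1$ gives

$$\mathbb Ee^{-tZ_g}\le\big(\mathbb Ee^{-t(g-f_0)^2(X)/2}\big)^n\le e^{-tn\|g-f_0\|_X^2/4}.$$

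By Jensen's inequality, $\mathbb E\max_g\big(tn\|g-f_0\|_X^2/4-tZ_g\big)\le\log|\mathcal G|$. Also $\mathbb EZ_{\widehat g}\le n\min_g\|g-f_0\|_X^2\le nc_0\varepsilon^2$. Hence

$$\mathbb E\|\widehat g-f_0\|_X^2\le4c_0\varepsilon^2+\frac{4\log|\mathcal G|}{tn},$$

and A1 converts this to (1.1). □

**Lemma 7.2.** *([19, Chapter 2]; [14, Lemma 4.10])*

*(a) Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$.*

*(b) (Fano) Suppose that $K\ge16$ regression functions are pairwise at $L^2$ distance at least $2\delta$, and that their sample laws have pairwise divergence at most $\frac14\log K$. Then every estimator has risk at least $\delta^2/2$ at one of them.*

*(c) If $P\ge4M$, there are at least $\exp(cM\log(P/M))$ subsets of $\{1,\dots,P\}$ of size $M$ such that $|A\setminus A'|\ge M/4$ for any two of them.*

### 7.2 Log-Concave Measures

**Lemma 7.3.**

*(a) (Prékopa [18]) If $f$ is convex on $Q$, then $x_k\mapsto\int e^{-f(x)}\,dx_{-k}$ is log-concave.*

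*(b) (Brascamp–Lieb [4, Theorem 4.1]) Let $e^{-V}$ be a probability density on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$. Every square-integrable $C^1$ function $u$ satisfies $\operatorname{Var}u\le\mathbb E\big[\nabla u^{\mathsf T}(\nabla^2V)^{-1}\nabla u\big]$.*

### 7.3 Fourier Coefficients of Narrow Formulas

For $F:\{-1,1\}^p\to\{0,1\}$, write $\widehat F(S)=\mathbb E\big[F(b)\prod_{k\in S}b_k\big]$ with $b$ uniform. The following consequence of Håstad's switching lemma [17] is due to Mansour.

**Lemma 7.4.** *([13]; see [16, Section 4.4]) If $F$ is a disjunction of conjunctions of at most $w\ge1$ literals, then $\sum_{|S|\le m}|\widehat F(S)|\le(Cw)^m$ for every integer $m\ge1$, with $C$ absolute.*

A disjunction of functions of at most $w$ bits has this form, as one sees by listing their satisfying assignments.
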